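# Irrelevant Variables Turn Mode-Induced Gradient Learning Into Modal Regression: A Sharp Threshold and a Minimax Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sparse gradient learning with the mode-induced loss (SGLML) fits one hyperplane at each observation and forces it through that noisy observation. It has therefore been unclear whether SGLML learns the conditional mode. We ask what irrelevant variables do to this estimator and find that they remove the obstruction, because together they act as a free intercept. Suppose that $n=p^{\gamma+o(1)}$ for a noninteger $\gamma>1$, that all but a fixed number of variables are irrelevant, and that the input bandwidths equal the median distance. Then the fitted hyperplanes converge to those of linear modal regression if and only if $\lambda p^{\lfloor\gamma\rfloor/2}\to0$. With a stronger penalty, SGLML can miss almost all of a linear modal trend. The effect can also be produced on purpose. After pure noise variables are appended to a $d$-dimensional problem, SGLML estimates the gradient of the conditional mode at the sample points with the minimax rate $n^{-2/(d+9)}$, under noise that may be skewed and depend on the input.**

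***Index Terms*—Benign overfitting, gradient learning (GL), irrelevant variables, minimax rate, modal regression.**

## I. Introduction

Gradient learning selects variables by estimating the partial derivatives of a regression function, without a linear or additive model. The original GL scheme [2] and its sparse versions [3], [4] use the square loss and target the conditional mean. Robust GL [5] uses the correntropy-induced loss. Chen et al. [1] proposed SGLML, which is intended for noise whose conditional mode is zero. They bounded its risk and left open whether it approximates the intended target.

The difficulty is structural. Each Taylor expansion in SGLML starts at an observed response $y_j$, rather than at the mode $f^*(x_j)$. The loss therefore sees differences of two noise variables, about which the zero-mode condition says little. A related failure under heteroscedastic noise is known for the pairwise minimum error entropy criterion [6].

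Our question comes from the experiments of [1]. Most simulated variables there are irrelevant, and twenty uniform noise variables are appended to the real data. *Do these variables change what SGLML estimates?* We show that they do, and that the change is toward the mode.

Our contributions are as follows.

1) With the kernel, weights, and penalty used in those experiments, we give a necessary and sufficient condition on $\lambda$ for SGLML to converge to linear modal regression (Theorem 1). The threshold is a staircase in $\log n/\log p$ and does not depend on the law of the response.
2) We show that the threshold also matters for the learned slopes alone (Theorem 2).
3) We prove that SGLML with appended noise variables learns the gradient of the conditional mode at the minimax rate (Theorem 3). For the augmented scheme, this supplies at the sample points the guarantee sought in [1].

Table I compares these results with earlier ones.

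**TABLE I. Guarantees for GL estimators**

| Analysis | Loss | Identified limit | Type of guarantee |
|---|---|---|---|
| [2]–[4] | square | gradient of the mean | upper bounds |
| [5] | correntropy-induced | none | algorithmic convergence |
| [1] | mode-induced | none | risk bound; no false selection for large $\lambda$ |
| Theorem 1 | mode-induced | modal hyperplane | necessary and sufficient |
| Theorem 3 | mode-induced | gradient of the mode | minimax rate |

Section II gives the background, and Section III describes the setting. Section IV proves the threshold, and Section V proves the minimax rate. Section VI concludes.

## II. Preliminaries and Related Works

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The constants $c,C>0$ do not depend on $n$ and may change between lines.

### A. SGLML

Let $D=\{(x_i,y_i)\}_{i=1}^n$ be i.i.d. copies of $(X,Y)\in\mathbb R^p\times\mathbb R$. Let $\phi$ be the Gaussian, logistic, or sigmoid (hyperbolic secant) density, and put $\phi_\sigma=\sigma^{-1}\phi(\cdot/\sigma)$. Each of these is even and unimodal, is bounded and holomorphic on a strip, and decays exponentially together with its derivatives.

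For $g=(g_1,\dots,g_p)^T$ with $g_l=\sum_i\alpha_{li}K(\cdot,x_i)$, define

$$
\mathcal E_D(g)=\frac1{n^2}\sum_{i,j}w_{ij}\Big[\phi_\sigma(0)-\phi_\sigma\big(y_i-y_j-g(x_j)^T(x_i-x_j)\big)\Big],\qquad
\Omega(g)=\sum_{l=1}^p|\alpha_l|.
$$

For a deterministic $\lambda=\lambda_n>0$, the SGLML estimator is any measurable choice of

$$
\hat g\in\arg\min_g\{\mathcal E_D(g)+\lambda\Omega(g)\}. \tag{1}
$$

As in [1, Sec. V], the adaptive penalty weights equal one and $K(x,x')=\exp(-|x-x'|^2/2h^2)$, where $h$ is the median pairwise distance of the inputs. The kernel matrix is $\mathbf K$.

### B. Modal Regression

Linear modal regression [7] maximizes the mean of $\phi_\sigma(Y-a-b^TX)$ over $(a,b)$. Nonparametric versions are studied in [8]–[10]. Local linear modal regression [10] has an explicit intercept, as does the recent local median method for gradients [11]. Scheme (1) has none. The bias expansion in Section V follows the usual one for local linear modal regression.

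### C. Noise Features and Kernel Matrices

In least squares, many weak directions can absorb response noise harmlessly [12]. Appended noise features can also imitate a ridge penalty [13], [14]. We use the same absorption idea, but here it changes the target of the estimator.

Staircases in $\log n/\log p$ are known for kernel regression [15], and the power series treatment of kernel matrices goes back to [16]. We know of no earlier result on either effect for scheme (1).

### D. Probabilistic Tools

Besides symmetrization, contraction, and the inequalities of Hoeffding, Bernstein, and McDiarmid [17], we use three facts.

First, $\phi_\sigma$ is a mixture of indicators of intervals with total mass $\phi_\sigma(0)$, and slabs in $\mathbb R^{p+1}$ have VC dimension $O(p)$. For a fixed bounded function $w$, the VC maximal inequality [18, Thms. 2.6.7 and 2.14.1] thus gives

$$
\mathbb E\sup_{\ell\ \mathrm{affine}}\Big|\frac1n\sum_iw(x_i)\phi_\sigma(y_i-\ell(x_i))-\mathbb E\,w(X)\phi_\sigma(Y-\ell(X))\Big|
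\le\frac C\sigma\sqrt{\frac{p\,\mathbb Ew(X)^2}{n}}. \tag{2}
$$

Second, for a Rademacher vector $\zeta$ and matrices $A_1,\dots,A_p$, concentration of convex Lipschitz functions [17] gives

$$
\mathbb E\max_l|A_l\zeta|\le\max_l\|A_l\|_F+C\sqrt{\log p}\,\max_l\|A_l\|. \tag{3}
$$

Third, if $Z$ has independent coordinates with densities bounded by $B$, then the density of $\beta^TZ$ is bounded by $\sqrt2B/|\beta|$ [19].

## III. SGLML With Irrelevant Variables

### A. Setting

Write $X=(T,Z)\in\mathbb R^d\times\mathbb R^q$ and $x_i=(t_i,z_i)$. Here $d$ is fixed and $p=d+q\to\infty$ with $n$.

*Assumption 1:* The pair $(T,Y)$ has a fixed, compactly supported density, with conditional density $\pi(y|t)$. The vector $Z$ is independent of $(T,Y)$. Its coordinates are i.i.d. with a fixed, bounded, compactly supported density of mean zero and variance $v$.

*Assumption 2:* The scale $\sigma$ is fixed, $w_{ij}=K(x_i,x_j)$, and $\log n/\log p\to\gamma$ for a noninteger $\gamma>1$. We put $k=\lfloor\gamma\rfloor$.

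These are the weights used in the experiments of [1].

### B. Anchored Hyperplanes

A field $g$ attaches to observation $j$, which we call the *anchor*, the affine function

$$
y_j+g(x_j)^T(x-x_j)=a_j+b_j^Tt+\beta_j^Tz.
$$

Put $\theta_j(g)=(a_j,b_j,\beta_j)$. This hyperplane must pass through $(x_j,y_j)$. However, the choice $\beta_j=e\,z_j/|z_j|^2$ lowers $a_j$ by $e$, while $\beta_j^TZ$ has variance only $O(e^2/q)$. The irrelevant variables can thus supply any intercept. The issue is how much this costs in $\Omega$.

Define

$$
M(a,b)=\mathbb E\phi_\sigma(Y-a-b^TT),\qquad
\mathcal M(a,b,\beta)=\mathbb EM(a+\beta^TZ,b),\qquad
Q(g)=\frac1n\sum_j\mathcal M(\theta_j(g)).
$$

Since $T$ has a density, $M$ vanishes at infinity. It therefore attains its maximum $M^*$ on a compact set $\Theta^*$, the set of *modal hyperplanes*. For each $b$, the section $\{a:(a,b)\in\Theta^*\}$ is finite, because $M(\cdot,b)$ is analytic. Also $\mathcal M\le M^*$, and $\mathcal M$ is Lipschitz uniformly in $q$.

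We measure the distance to modal regression by

$$
\Delta(a,b,\beta)=\operatorname{dist}((a,b),\Theta^*)+|\beta|.
$$

Throughout, $I$ is uniform on $\{1,\dots,n\}$ and independent of $D$. Convergence in probability at the anchor $I$ thus means convergence at all but a vanishing fraction of anchors.

## IV. Learning Theory Analysis

We first record the properties of the design.

*Lemma 1:* Let Assumption 1 hold and $\log n=O(\log p)$. There is an event $\mathcal A$, depending only on the inputs and with probability tending to one, on which the following hold.

(a) $\max_{i,j}|z_i^Tz_j-vq\mathbf 1_{i=j}|\le C\sqrt{p\log n}$, and $\max_{i\ne j}|\mathbf K_{ij}-\kappa|=o(1)$ with $\kappa=e^{-1/2}$.

(b) $\|\mathbf K^{-1}\|\le C$.

Under Assumption 2, we may also require the following.

(c) There is a matrix $0\preceq\mathbf K_0\preceq\mathbf K$ of rank at most $p^k$, with diagonal entries at least $c_0$ and $\|\mathbf K_0\|_F^2\le C_0n^2p^{-k}$.

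(d) With $m_0=2p^{k-1}$, the eigenvalues $\mu_1\ge\mu_2\ge\cdots$ of $\mathbf K$ satisfy $\sum_{i>m_0}\mu_i^2\le C_0n^2p^{-k}$.

*Proof:* Hoeffding's inequality gives the first bound in (a). Hence all squared pairwise distances, and also $h^2$, equal $2vp(1+o(1))$. This gives the second bound.

Let $G_{ij}=x_i^Tx_j/h^2$ and $\Lambda=\operatorname{diag}(e^{-G_{ii}/2})$. With entrywise powers,

$$
\mathbf K=\sum_{m\ge0}\frac1{m!}\Lambda G^{\circ m}\Lambda.
$$

The $m$th term is positive semidefinite and has rank at most $p^m$. Uniformly, $G_{ii}\to1/2$ and $|G_{ij}|\le C\sqrt{\log n/p}$ for $i\ne j$. For a large fixed $m$, the absolute off-diagonal row sums of $G^{\circ m}$ tend to zero. This proves (b).

Let $\mathbf K_0$ be the term $m=k$. Its entries, and those of the sum of all terms $m\ge k$, are at most $C|G_{ij}|^k$ in absolute value. For $i\ne j$, the variables $(x_i^Tx_j)^{2k}/p^k$ have bounded second moments. Their average over pairs therefore has bounded mean and variance $O(1/n)$. With probability tending to one,

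$$
\sum_{i,j}G_{ij}^{2k}\le C(n^2p^{-k}+n)\le Cn^2p^{-k}.
$$

This proves (c). The terms $m<k$ have total rank at most $m_0$, so (d) follows from the Eckart–Young theorem. ■

*Lemma 2:* Under Assumptions 1 and 2,

$$
\sup_g\big|\mathcal E_D(g)-\kappa[\phi_\sigma(0)-Q(g)]\big|=o_P(1). \tag{4}
$$

Moreover, $Q(\hat g)\to M^*$ in probability if and only if $\Delta(\theta_I(\hat g))\to0$ in probability.

*Proof:* Lemma 1(a) lets us replace every weight by $\kappa$. Then (2), with $w=1$, proves (4).

For the second claim, it suffices to show that $\mathcal M(\theta^{(n)})\to M^*$ if and only if $\Delta(\theta^{(n)})\to0$, for deterministic sequences $\theta^{(n)}=(a,b,\beta)$ of arbitrary dimensions. The Lipschitz property gives the "if" part.

If $\mathcal M(\theta^{(n)})\to M^*$, then $(a+\beta^TZ,b)$ approaches $\Theta^*$ in probability. In particular, $b$ is bounded. Along any subsequence on which $b$ converges, $a+\beta^TZ$ approaches a finite section of $\Theta^*$. Its density is at most $C/|\beta|$, so $|\beta|\to0$. Hence $(a,b)$ approaches $\Theta^*$. ■

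The next two propositions show that the cost of freeing the intercepts has order exactly $p^{k/2}$. Define

$$
\bar Q(g)=\frac1n\sum_j\int\mathcal M\big(y-g(x_j)^Tx_j,\ g(x_j)\big)\,\pi(y|t_j)\,dy.
$$

This is the mean of $Q(g)$ when the anchor responses are redrawn while $g$ is held fixed.

*Proposition 1:* Under Assumptions 1 and 2, for each fixed $r>0$,

$$
\sup_{\Omega(g)\le rp^{k/2}}\,[Q(g)-\bar Q(g)]\le C_1r+o_P(1),
$$

where $C_1$ depends on neither $r$ nor $\pi$.

*Proof:* Condition on inputs in $\mathcal A$. By McDiarmid's inequality, it suffices to bound the expected supremum.

For an independent pair $(X,Y)$, put $u_j=g(x_j)^T(X-x_j)$. Then

$$
Q(g)=\mathbb E_{X,Y}\frac1n\sum_j\phi_\sigma(Y-y_j-u_j).
$$

By Jensen's inequality and symmetrization, it suffices to bound

$$
\mathbb E_\zeta\sup_g\frac1n\sum_j\zeta_j\varphi_j(u_j),\qquad \varphi_j(u)=\phi_\sigma(Y-y_j-u), \tag{5}
$$

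uniformly in $(X,Y)$ and the $y_j$. We have $u=\sum_lB_l\mathbf K\alpha_l$, where $B_l=\operatorname{diag}(X_l-x_{jl})_{j\le n}$ and $\|B_l\|\le C$.

Write $\mathbf K=\mathbf K'+\mathbf K''$, where $\mathbf K'$ retains the largest $m_0+\lceil\log p\rceil$ eigenvalues. Lemma 1(d) gives

$$
\|\mathbf K''\|_F+\sqrt{\log p}\,\|\mathbf K''\|\le Cnp^{-k/2}.
$$

Split $u=u'+u''$ accordingly. The vector $u'$ lies in a subspace that does not depend on $g$ and has dimension at most $2p^k+p\lceil\log p\rceil$. Also $|u'|\le Cnrp^{k/2}\le n^2$ for large $n$. These vectors have a Euclidean $1$-net $\mathcal N$ with $\log|\mathcal N|=o(n)$. Replacing $u'$ by a net point changes (5) by $O(n^{-1/2})$.

For a fixed net point $u'$, contraction and (3) yield

$$
\mathbb E_\zeta\sup_g\frac1n\sum_j\zeta_j\varphi_j(u_j'+u_j'')
\le\frac{Crp^{k/2}}n\,\mathbb E\max_l|\mathbf K''B_l\zeta|\le Cr.
$$

Each such supremum has bounded differences $C/n$ in $\zeta$. Maximizing over $\mathcal N$ therefore adds at most $C\sqrt{\log|\mathcal N|/n}=o(1)$. ■

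*Proposition 2:* Let Assumptions 1 and 2 hold, and fix $B>0$ and $\delta\in(0,1)$. The following holds on $\mathcal A$ for large $n$. For every $e\in[-B,B]^n$, there is a field $g$ with $g_1=\dots=g_d=0$ and $\Omega(g)\le C_{B,\delta}\,p^{k/2}$ such that

$$
|g(x_j)^Tx_j-e_j|+|g(x_j)|\le\delta
$$

for all but $3\delta n$ indices $j$.

*Proof:* Constants may depend on $B$ and $\delta$. Put $\mu=c_0\delta n/(4p^k)$. Let $P$ be the spectral projector of $\mathbf K$ for the eigenvalues that are at least $\mu$. Lemma 1(d) gives $\operatorname{tr}P\le Cp^k$.

*Step 1: Most diagonal entries of $P$ are at least $cp^k/n$.* Let $J$ be any index set with $|J|\ge\delta n$. The submatrix $(\mathbf K_0)_{JJ}$ has trace at least $4\mu p^k$ and rank at most $p^k$. Its eigenvalues of size at least $2\mu$ therefore sum to at least $2\mu p^k$. By Cauchy–Schwarz, their number is at least

$$
\frac{(2\mu p^k)^2}{C_0n^2p^{-k}}=:2c_1p^k.
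$$

By Lemma 1(d), there is a constant $A$ such that at most $c_1p^k$ eigenvalues of $\mathbf K$ exceed $A\mu$. Hence there is a space of dimension at least $c_1p^k$ whose vectors are supported on $J$, are orthogonal to the corresponding eigenvectors of $\mathbf K$, and satisfy $u^T\mathbf K_0u\ge2\mu|u|^2$. Each unit vector in this space obeys

$$
2\mu\le u^T\mathbf Ku\le A\mu|Pu|^2+\mu.
$$

Summing over an orthonormal basis gives $\sum_{j\in J}P_{jj}\ge c_1p^k/A$. Consequently, with $\tau=c_1p^k/(An)$, fewer than $\delta n$ indices satisfy $P_{jj}<\tau$.

*Step 2: A randomized construction.* Let $\zeta_i$ be independent, equal to $1$ with probability $1-\delta$ and to $1-1/\delta$ otherwise. They have mean zero and variance at most $1/\delta$. Put

$$
\omega_i=\frac{\zeta_ie_i}{P_{ii}|z_i|^2}\ \text{ if }P_{ii}\ge\tau,\qquad
\omega_i=0\ \text{ otherwise},\qquad
\beta_j=\sum_iP_{ji}\omega_iz_i.
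$$

Let $g$ have the values $g(x_j)=(0,\beta_j)$. If $P_{jj}\ge\tau$ and $\zeta_j=1$, then

$$
\beta_j^Tz_j=e_j+\eta_j,\qquad \eta_j=\sum_{i\ne j}P_{ji}\omega_iz_i^Tz_j.
$$

The $\omega_i$ are independent and centered, with $\mathbb E\omega_i^2\le C(p\tau)^{-2}$. Using $P^2=P$ and Lemma 1(a), we obtain

$$
\mathbb E\sum_j|\beta_j|^2\le\frac{Cp\operatorname{tr}P}{(p\tau)^2}\le\frac{Cn^2}{p^{k+1}},\qquad
\mathbb E\sum_j\eta_j^2\le\frac{Cn^2\log n}{p^{k+1}}.
$$

Both bounds are $o(n)$, because $\gamma<k+1$. Choose a realization in which both sums are at most four times these bounds and at most $3\delta n/2$ of the $\zeta_j$ differ from $1$. It has the required approximation property.

Finally, the value vector $\mathbf K\alpha_l$ of each component lies in the range of $P$. Thus $|\alpha_l|\le|\mathbf K\alpha_l|/\mu$, and

$$
\Omega(g)\le\frac1\mu\Big(p\sum_j|\beta_j|^2\Big)^{1/2}\le C\,\frac{p^k}n\cdot\frac n{p^{k/2}}=Cp^{k/2}.\qquad ■
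$$

We can now state the threshold.

*Theorem 1:* Under Assumptions 1 and 2,

$$
\Delta(\theta_I(\hat g))\to0\ \text{ in probability}
\quad\Longleftrightarrow\quad
\lambda\,p^{\lfloor\gamma\rfloor/2}\to0.
$$

*Proof: Sufficiency.* Fix $(a^*,b^*)\in\Theta^*$ and $\delta\in(0,1)$. For $l\le d$, put $g_l=b_l^*(\kappa n)^{-1}\sum_iK(\cdot,x_i)$. Its values at the inputs are $b_l^*+o(1)$, and its coefficient norm is $O(n^{-1/2})$. Take the other components from Proposition 2 with $e_j=y_j-a^*-b^{*T}t_j$.

For all but $3\delta n$ anchors, $\theta_j(g)$ is within $\delta+o(1)$ of $(a^*,b^*,0)$. Hence $Q(g)\ge M^*-C\delta-o(1)$, with $C$ independent of $\delta$. Since $\lambda\Omega(g)\to0$, (1) and (4) give $Q(\hat g)\ge M^*-C\delta-o_P(1)$. Let $\delta\to0$ and apply Lemma 2.

*Necessity.* Suppose that $\Delta(\theta_I(\hat g))\to0$ in probability. We have

$$
\theta_j((1-\delta)\hat g)=(1-\delta)\theta_j(\hat g)+\delta(y_j,0,0).
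$$

The gradient of $M$ vanishes on $\Theta^*$, and its Hessian is bounded. Therefore $Q((1-\delta)\hat g)\ge M^*-C\delta^2-o_P(1)$. Comparing $\hat g$ with $(1-\delta)\hat g$ in (1) gives

$$
\delta\lambda\Omega(\hat g)\le C\delta^2+o_P(1).
$$

As $\delta$ is arbitrary, $\lambda\Omega(\hat g)=o_P(1)$.

Suppose that $\lambda p^{k/2}$ is bounded away from zero along a subsequence. On it, $\Omega(\hat g)=o_P(p^{k/2})$, and Proposition 1 yields

$$
Q(\hat g)\le\bar Q(\hat g)+o_P(1)\le\frac1n\sum_jH(t_j)+o_P(1),\qquad
H(t)=\sup_{a,b}\int M(y+a,b)\pi(y|t)\,dy.
$$

The supremum defining $H(t)$ is attained. The sections of $\Theta^*$ are finite and $\pi(\cdot|t)$ is a density, so $H(t)<M^*$. The right-hand side thus converges to $\mathbb EH(T)<M^*$, which contradicts Lemma 2. ■

For $\lambda=n^{-\nu}$, as in [1, Thm. 1], the critical exponent is $\nu=\lfloor\gamma\rfloor/(2\gamma)$. It is not monotone in $\gamma$.

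*Corollary 1:* In Theorem 1, suppose that $\Theta^*=\{(a^*,b^*)\}$ and $\lambda p^{k/2}\to0$. Then $|\hat g(x_I)-(b^*,0)|\to0$ in probability. Yet the number $m$ of irrelevant variables with $\hat\alpha_l\ne0$ tends to infinity in probability.

*Proof:* The first claim follows from Theorem 1. For the second, the anchoring identity gives

$$
|y_I-a^*-b^{*T}t_I|\le C\sqrt m\,|\beta_I|+o_P(1).
$$

The left-hand side has a fixed law without atoms, whereas $|\beta_I|=o_P(1)$. ■

*Remark 1:* Convergence to a unique modal hyperplane is thus incompatible with exact sparsity. This does not conflict with [1, Thm. 3], which needs $\lambda\gtrsim\sqrt n$ in our setting.

The limit is also linear, so it is not model-free. For example, let $Y=T_1T_2+\epsilon$, where $T$ is uniform on a centered square and $\epsilon$ is independent with a compactly supported density. For large $\sigma$, the set $\Theta^*$ is a single point. Indeed, $\sigma M(\sigma a,\sigma b)$ converges uniformly with two derivatives to $\mathbb E\phi(a+b^TT)$, which has a unique nondegenerate maximum. The symmetry $T\mapsto-T$ then forces $b^*=0$, so $|\hat g(x_I)|\to0$ in probability.

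Theorem 1 involves the intercepts. The next result shows that its condition cannot be weakened even if only slopes are of interest.

*Theorem 2:* Let Assumption 2 hold with $d=1$, and suppose that $\liminf\lambda p^{k/2}>0$. For each $\varepsilon\in(0,1)$, there is a model satisfying Assumption 1 whose unique conditional mode is $b_0t$, with $b_0>0$, such that:

1) every $(a,b)\in\Theta^*$ satisfies $|b-b_0|\le\varepsilon b_0$;
2) $\limsup_n\operatorname{Prob}\{|\hat g_1(x_I)|>\varepsilon b_0\}\le\varepsilon$.

*Proof:* Let $T$ be uniform on $[-1,1]$, let $L$ be large, and put $b_0=L/2$. Define

$$
\pi(y|t)=\frac{1-L^{-2}}{2L}\mathbf 1_{[-L,L]}(y)+L^{-2}(1-|y-b_0t|)_+.
$$

The constants below do not depend on $L$. Let $N(a,b)=\mathbb E\phi_\sigma(S-a-bT)$, where $S$ is independent of $T$ and has density $(1-|y|)_+$. Then

$$
M(a,b)\le\frac{1-L^{-2}}{2L}+L^{-2}N(a,b-b_0),
$$

with equality up to $O(e^{-cL})$ at $(0,b_0)$. Since $N$ vanishes at infinity, every maximizer has $|b-b_0|\le C$. This proves 1) for large $L$. It also shows that $M^*\le(2L)^{-1}+CL^{-2}$.

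For independent $Y\sim\pi(\cdot|t)$ and $Y'\sim\pi(\cdot|t')$, we have, uniformly in $t,t',u$,

$$
\mathbb E\phi_\sigma(Y-Y'-u)=\frac1{2L}\Big(1-\frac{|u|}{2L}\Big)_++O(L^{-2}). \tag{6}
$$

Indeed, the main term is the density of the difference of two uniform variables, and it has Lipschitz constant $(2L)^{-2}$. In particular, $Q(0)\ge(2L)^{-1}-CL^{-2}$ with probability tending to one.

Comparing $\hat g$ with $0$ gives $\lambda\Omega(\hat g)\le\kappa[Q(\hat g)-Q(0)]+o_P(1)$. With probability tending to one, therefore,

$$
Q(\hat g)\ge(2L)^{-1}-CL^{-2},\qquad \Omega(\hat g)\le CL^{-2}p^{k/2}.
$$

By Proposition 1, also $\bar Q(\hat g)\ge(2L)^{-1}-CL^{-2}$.

The $j$th term of $\bar Q(\hat g)$ is the mean of (6) at $u=b_jT+U_j$, where $U_j$ is independent of $T$. It is always at most $(2L)^{-1}+CL^{-2}$. If $|b_j|>\varepsilon b_0$, then $|u|\ge\varepsilon L/4$ with probability at least $1/2$. The term is then at most $(2L)^{-1}(1-\varepsilon/16)+CL^{-2}$. The fraction of such anchors is consequently at most $C/(\varepsilon L)$, which is below $\varepsilon$ for large $L$. ■

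## V. Application: Learning the Gradient of the Mode

We now start from data $(t_i,y_i)$ and generate the $z_i$ ourselves, for example uniformly on $[-1/2,1/2]^q$.

*Assumption 3:* The variable $T$ has a Lipschitz density $\rho\ge c$ on $[0,1]^d$, and $Y$ is bounded. The function $\pi(y|t)$ has bounded continuous partial derivatives through order four on $\mathbb R\times[0,1]^d$. Its mode $f^*(t)$ satisfies

$$
\pi(f^*(t)|t)-\pi(y|t)\ge c\min\{(y-f^*(t))^2,1\}.
$$

The noise $\epsilon=Y-f^*(T)$ need not be symmetric or independent of $T$. By the implicit function theorem, $f^*$ has three bounded derivatives.

We run (1) on the augmented inputs $x_i=(t_i,z_i)$ with

$$
\sigma=s=n^{-1/(d+9)},\qquad q=\lceil s^{-2}\rceil,\qquad
w_{ij}=e^{-|t_i-t_j|^2/2s^2},\qquad 0<\lambda\le s^{d+4}n^{-1/2}. \tag{7}
$$

The weights use only the original variables. Lemma 1(a) and (b) apply.

In this section, we write $g(x_j)=(b_j,\beta_j)$ and use the local coordinates

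$$
\theta_j=\big(\epsilon_j-\beta_j^Tz_j,\ s(b_j-\nabla f^*(t_j)),\ \beta_j\big),
$$

whose three blocks carry the subscripts $a,b,\beta$. Put $V_{ij}=(1,(t_i-t_j)/s,z_i)$ and

$$
\hat F_j(\theta)=\frac1{(n-1)s^d}\sum_{i\ne j}w_{ij}\,
\phi_s\big(y_i-f^*(t_j)-\nabla f^*(t_j)^T(t_i-t_j)-\theta^TV_{ij}\big).
$$

Up to a term that does not depend on $g$,

$$
\mathcal E_D(g)=-\frac{(n-1)s^d}{n^2}\sum_j\hat F_j(\theta_j). \tag{8}
$$

The mean of $\hat F_j$ given observation $j$ is

$$
F_j(\theta)=\int e^{-|\xi|^2/2}\rho(t)\,\mathbb E\,\pi\big(f^*(t)+r(\xi)+\theta^TV+sW\,\big|\,t\big)\,d\xi. \tag{9}
$$

Here $t=t_j+s\xi$ ranges over $[0,1]^d$, $V=(1,\xi,Z)$, the variable $W$ is independent with density $\phi$, and

$$
r(\xi)=f^*(t_j)+s\nabla f^*(t_j)^T\xi-f^*(t)
=-\tfrac12s^2\xi^T\nabla^2f^*(t_j)\xi+O(s^3|\xi|^3).
$$

Our reference point is $\theta_j^0=(0,0,\beta_j^0)$, where $\beta_j^0=\epsilon_jz_j/|z_j|^2$. It corresponds to $g(x_j)=(\nabla f^*(t_j),\beta_j^0)$, and $|\theta_j^0|\le Cs$ whenever $|z_j|^2\ge vq/2$.

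*Proposition 3:* Under Assumptions 1 and 3 and the tuning (7), write $\hat F=\hat F_I$ and $\theta^0=\theta_I^0$. There is a diagonal matrix $\Sigma$ with diagonal entries in $[c,C]$ such that the following hold.

(a) $\nabla_b\hat F(\theta^0)=O_P(s^3)$. Moreover, $|\nabla\hat F(\theta^0)^T\vartheta|\le O_P(s^2)|\vartheta|$ uniformly over all $\vartheta$ with $\vartheta_a=-z_I^T\vartheta_\beta$.

(b) The $b$-rows of $\nabla^2\hat F(\theta^0)+\Sigma$ have norm $O_P(s)$.

(c) Uniformly on $|\theta|\le1$, we have $\|\nabla^2\hat F(\theta)+\Sigma\|\le C|\theta|+o_P(1)$ and $\|\nabla^3\hat F(\theta)\|=O_P(\log n)$.

*Proof:* Condition on $I$ and observation $I$, and write $F=F_I$. With probability tending to one, $|z_I|^2\ge vq/2$ and $t_I$ is at distance at least $\sqrt s$ from the boundary. We may then restrict (9) and its derivatives to $|\xi|\le s^{-1/2}$, with an exponentially small error. For unit vectors $u$, each fixed moment of $u^TZ$ is bounded uniformly in $q$.

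*Population terms.* The functions $\pi_m(t)=\partial_y^m\pi(f^*(t)|t)$, $m=2,3$, are Lipschitz, and $\pi_2\le-c$. With $e=r(\xi)+\beta_I^{0T}Z+sW$,

$$
\partial_y\pi(f^*(t)+e|t)=\pi_2(t)e+\tfrac12\pi_3(t)e^2+O(|e|^3). \tag{10}
$$

We have $\mathbb Ee=r$ and $\mathbb Ee^2=r^2+v|\beta_I^0|^2+s^2\mathbb EW^2$. Thus $\rho(t)$ times the mean of (10) is an even function of $\xi$ of size $O(s^2(1+|\xi|)^2)$, plus $O(s^3(1+|\xi|)^6)$. Integrating against $1$ and $\xi$ gives

$$
\nabla_aF(\theta^0)=O(s^2),\qquad \nabla_bF(\theta^0)=O(s^3).
$$

Multiplying (10) by $u^TZ$ and integrating gives $\nabla_\beta F(\theta^0)=A\beta_I^0+O(s^2)$ in Euclidean norm, for a scalar $|A|\le C$. If $\vartheta_a=-z_I^T\vartheta_\beta$, then

$$
|\beta_I^{0T}\vartheta_\beta|=|\epsilon_I\vartheta_a|/|z_I|^2\le Cs^2|\vartheta|.
$$

This proves (a) for $F$. Differentiating (9) further gives $\|\nabla^3F\|\le C$ everywhere and $\|\nabla^2F(\theta^0)+\Sigma\|\le Cs$, where

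$$
\Sigma=\rho(t_I)|\pi_2(t_I)|\int_{\mathbb R^d}e^{-|\xi|^2/2}\,\mathbb E\,VV^T\,d\xi.
$$

This proves (b) and (c) for $F$.

*Sampling terms.* An $m$th derivative of $\hat F$ in unit directions is an average of $n-1$ i.i.d. variables. Their absolute values are at most $Cs^{-d-2m-1}$, because $|Z|\le C/s$. Their second moments obey the same bound, because $\pi$ is bounded and $\int(\phi_s^{(m)})^2=Cs^{-2m-1}$. Since $n=s^{-d-9}$, the average has variance $O(s^{8-2m})$.

There are $d$ coordinates in the $b$-block and $O(s^{-2})$ coordinates in total. Summing variances at $\theta^0$ gives fluctuations $O_P(s^3)$ for $\nabla_b\hat F$, $O_P(s^2)$ for $\nabla\hat F$, and $O_P(s)$ for the $b$-rows of $\nabla^2\hat F$. This proves (a) and (b).

For (c), take nets of mesh $n^{-C}$ for $\theta$ and for the unit directions. They have log-cardinality $O(s^{-2}\log n)$. The discretization error is negligible, since all derivatives involved are polynomially bounded in $n$. Bernstein's inequality gives

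$$
\sup_{|\theta|\le1}\|\nabla^m\hat F-\nabla^mF\|=O_P\big(s^{3-m}\sqrt{\log n}+s^{6-2m}\log n\big),\qquad m=2,3.
$$

This proves (c). ■

*Theorem 3:* Under Assumptions 1 and 3 and the tuning (7),

$$
\big|\hat g(x_I)-(\nabla f^*(t_I),0)\big|_\infty=O_P\big(n^{-2/(d+9)}\big),
$$

uniformly over models with the same constants in Assumption 3. Conversely, for suitable values of these constants, there is $c>0$ with the following property. For all large $n$, every estimator of $\nabla f^*(t_I)$ has error at least $cn^{-2/(d+9)}$ with probability at least $c$ under some such model.

*Proof:* Let $\hat\theta_j$ be the local coordinates of $\hat g$.

*Step 1: Localization.* Let $g^0$ interpolate the values $(\nabla f^*(t_j),\beta_j^0)$. The entries of $\beta_j^0$ are $O(1/q)$, so Lemma 1(b) gives $\Omega(g^0)\le C\sqrt n$. By (1), (7), and (8),

$$
\frac1n\sum_j\big[\hat F_j(\theta_j^0)-\hat F_j(\hat\theta_j)\big]\le Cs^4.
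$$

By (2), $\mathbb E\sup_\theta|\hat F_j-F_j|\le Cs^{-1-d/2}\sqrt{p/n}\le Cs^{5/2}$.

The domain in (9) contains a unit cube with a vertex at zero. For $\xi$ uniform on that cube, $\mathbb E(\theta^TV)^2\ge c|\theta|^2$ and $\mathbb E(\theta^TV)^4\le C|\theta|^4$. Deleting $r(\xi)+sW$ changes (9) by $O(s)$. Assumption 3 and the Paley–Zygmund inequality therefore give

$$
F_j(\theta_j^0)-F_j(\theta)\ge c\min\{|\theta|^2,1\}-Cs.
$$

Together, these bounds show that $n^{-1}\sum_j\min\{|\hat\theta_j|^2,1\}=O_P(s)$. Hence $|\hat\theta_I|=o_P(1)$.

*Step 2: Approximate stationarity.* Let $u_l$ be the gradient of $\mathcal E_D$ with respect to the values $(g_l(x_j))_{j\le n}$, evaluated at $\hat g$. Optimality in $\alpha_l$ gives $|\mathbf Ku_l|\le\lambda$, so $|u_l|\le C\lambda$. By (8),

$$
\frac1n\sum_j\Big|\frac{\partial\hat F_j}{\partial g_l(x_j)}\Big|^2\le C\lambda^2ns^{-2d}\le Cs^8\qquad\text{for every }l.
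$$

Put $\Gamma=\nabla\hat F_I(\hat\theta_I)$. The derivatives of $\hat F_I$ with respect to $b_I$ and $\beta_I$ are $s\Gamma_b$ and $\Gamma_\beta-\Gamma_az_I$. Summing over the corresponding $l$ and using Markov's inequality in $I$, we get

$$
|\Gamma_b|=O_P(s^3),\qquad |\Gamma_\beta-\Gamma_az_I|=O_P(s^3). \tag{11}
$$

*Step 3: The rate.* Let $\vartheta=\hat\theta_I-\theta_I^0$. It satisfies $\vartheta_a=-z_I^T\vartheta_\beta$, so (11) gives $|\Gamma^T\vartheta|\le O_P(s^3)|\vartheta|$. By Step 1 and Proposition 3(c), $\hat F$ is uniformly strongly concave between $\theta^0$ and $\hat\theta_I$ with probability tending to one. Proposition 3(a) then yields

$$
c|\vartheta|^2\le\big(\nabla\hat F(\theta^0)-\Gamma\big)^T\vartheta\le O_P(s^2)|\vartheta|.
$$

Thus $|\vartheta|=O_P(s^2)$. Since $|\beta_I^0|_\infty=O(s^2)$, the appended components of $\hat g(x_I)$ are uniformly $O_P(s^2)$.

For the original components, Taylor's formula and Proposition 3 give

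$$
\Gamma_b=O_P(s^3)-\Sigma_{bb}\vartheta_b+O_P(s)|\vartheta|+O_P(\log n)|\vartheta|^2.
$$

By (11), $|\vartheta_b|=O_P(s^3)$. Dividing by $s$ proves the upper bound. All the estimates depend on the model only through the constants in Assumption 3.

*Step 4: The lower bound.* We use the standard testing method [20]. Let $T$ be uniform. Partition $[0,1]^d$ into cubes of side $\varrho=1/\lceil n^{1/(d+9)}\rceil$ with centers $t^{(m)}$. Choose smooth, compactly supported functions as follows:

- $\pi_0$ is a density with unique mode zero, and $\pi_0(y)=\pi_0(0)-y^2$ near zero;
- $\eta$ is odd, and $\eta(y)=y$ near zero;
- $\chi$ is supported in $(-1/2,1/2)^d$, and $\chi(u)=u_1$ on $[-1/4,1/4]^d$.

For independent uniform signs $\omega_m$, define on the $m$th cube

$$
\pi(y|t)=\pi_0(y)+\varrho^4\omega_m\,\chi\big((t-t^{(m)})/\varrho\big)\,\eta(y/\varrho).
$$

The perturbation integrates to zero in $y$. It has bounded derivatives through order four, and its second derivatives are $O(\varrho^2)$. Hence Assumption 3 holds with fixed constants for large $n$, and

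$$
f^*(t)=\tfrac12\varrho^3\omega_m\,\chi\big((t-t^{(m)})/\varrho\big).
$$

With probability $2^{-d}$, the point $t_I$ lies in the central part of its cube, where $\partial_1f^*(t_I)=\omega_m\varrho^2/2$. Given $I$, $t_I$, and the other signs, the Kullback–Leibler divergence between the laws of the data under $\omega_m=\pm1$ is at most $C(1+n\varrho^d)\varrho^9\le C$. Every test between two laws at divergence at most $C$ has average error at least $e^{-C}/4$ [20, Ch. 2]. So every estimator errs by at least $\varrho^2/2$ with probability bounded below, on average over the signs and hence for some choice of them. ■

*Remark 2:* Weak regularization alone does not produce this result. If $q=0$, the first coordinate of $\theta_j$ is frozen at $\epsilon_j$. By (2) and (9), $\hat F_j$ then converges uniformly in $\theta_b$ to a positive multiple of $\mathbb E\,\pi(y_j+\theta_b^T\xi\,|\,t_j)$, where $\xi$ is standard Gaussian. With positive probability, $\partial_y^2\pi(y_j|t_j)>0$, and $\theta_b=0$ is then a strict local *minimum* of this limit. At such anchors, the unpenalized slope diverges at least as fast as $1/s$.

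## VI. Conclusion

Irrelevant variables give SGLML the intercept that its loss omits. Under the coefficient-based penalty, this intercept costs order $p^{\lfloor\gamma\rfloor/2}$, which determines exactly when the method becomes linear modal regression. With appended noise variables and localized weights, the same mechanism yields a minimax optimal estimate of the gradient of the conditional mode.

The results concern global minimizers of (1), evaluated at the sample points. We have not analyzed the stationary points reached by the algorithm of [1] or the values of $\hat g$ at new inputs. Theorem 1 also leaves out integer $\gamma$, including the regime $n\asymp p$ of the simulations in [1].

## References

[1] H. Chen, Y. Fu, X. Jiang, Y. Chen, W. Li, Y. Zhou, and F. Zheng, "Gradient learning with the mode-induced loss: Consistency analysis and applications," *IEEE Trans. Neural Netw. Learn. Syst.*, 2024, doi: 10.1109/TNNLS.2023.3236345.

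[2] S. Mukherjee and D.-X. Zhou, "Learning coordinate covariances via gradients," *J. Mach. Learn. Res.*, vol. 7, 2006.

[3] G.-B. Ye and X. Xie, "Learning sparse gradients for variable selection and dimension reduction," *Mach. Learn.*, vol. 87, 2012.

[4] L. Yang, S. Lv, and J. Wang, "Model-free variable selection in reproducing kernel Hilbert space," *J. Mach. Learn. Res.*, vol. 17, 2016.

[5] Y. Feng, Y. Yang, and J. A. K. Suykens, "Robust gradient learning with applications," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 27, 2016.

[6] J. Fan, T. Hu, Q. Wu, and D.-X. Zhou, "Consistency analysis of an empirical minimum error entropy algorithm," arXiv:1412.5272.

[7] W. Yao and L. Li, "A new regression model: Modal linear regression," *Scand. J. Statist.*, vol. 41, 2014.

[8] Y.-C. Chen, C. R. Genovese, R. J. Tibshirani, and L. Wasserman, "Nonparametric modal regression," *Ann. Statist.*, vol. 44, 2016.

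[9] Y. Feng, J. Fan, and J. A. K. Suykens, "A statistical learning approach to modal regression," *J. Mach. Learn. Res.*, vol. 21, 2020.

[10] S. Xiang and W. Yao, "Nonparametric statistical learning based on modal regression," *J. Comput. Appl. Math.*, vol. 409, 2022.

[11] A.-N. Soale, A. F. Lukman, and E. Ali, "Robust dual-regularized variable selection under outlier contamination," arXiv:2609.21342.

[12] P. L. Bartlett, P. M. Long, G. Lugosi, and A. Tsigler, "Benign overfitting in linear regression," *Proc. Natl. Acad. Sci. USA*, vol. 117, 2020.

[13] D. Kobak, J. Lomond, and B. Sanchez, "The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization," *J. Mach. Learn. Res.*, vol. 21, 2020.

[14] D. Richards, J. Mourtada, and L. Rosasco, "Asymptotics of ridge(less) regression under general source condition," arXiv:2006.06386.

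[15] B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari, "Linearized two-layers neural networks in high dimension," *Ann. Statist.*, vol. 49, 2021.

[16] N. El Karoui, "The spectrum of kernel random matrices," *Ann. Statist.*, vol. 38, 2010.

[17] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[18] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*. Springer, 1996.

[19] M. Rudelson and R. Vershynin, "Small ball probabilities for linear images of high-dimensional distributions," *Int. Math. Res. Not.*, no. 19, 2015.

[20] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
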